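\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{When Is Iterative Reweighted L1-Minimization Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted $\ell_1$-minimization is a standard way to refine the output of $\ell_1$-minimization. Its known error bound in noise requires every significant coefficient of the signal to exceed the norm of the whole noise vector. We determine what happens without this assumption. For matrices with restricted isometry constant $\delta$, there is a threshold of order $\delta$ in the relative amount by which the algorithm overestimates the noise. Above the threshold, every iterate is within three times the noise parameter of a sparse signal, whatever the stability parameter $a$. Below it, the worst-case error is exponential in $1/a$, even in the limit. Our upper and lower bounds on the exponent match up to a factor depending on $\delta$. Randomness removes the instability: for Gaussian noise, and for Gaussian matrices, we prove bounds that hold for all iterates and all $a$ at once.
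\end{abstract}

\section{Introduction}

In compressed sensing one observes $u=\Phi x+e$, where $\Phi$ is an $m\times d$ matrix and $e$ is noise, and tries to reconstruct $x\in\R^d$. When $m<d$ this requires structure. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero coordinates. For any vector $x$, we write $x_{[s]}$ for the vector that keeps its $s$ largest coordinates in magnitude, and $x_T$ for its restriction to a set $T$. The usual decoder is the convex program
\begin{equation}\tag{$L_1'$}\label{L1}
\min_z\|z\|_1\quad\text{subject to}\quad\|\Phi z-u\|_2\le\e ,
\end{equation}
where $\e\ge0$ is the \emph{noise parameter}. Its analysis rests on the following property.

\begin{definition}
The matrix $\Phi$ satisfies the restricted isometry condition with parameters $(s,\delta)$ if $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for every $s$-sparse $v$.
\end{definition}

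A matrix with independent $N(0,1/m)$ entries has this property with probability at least $1-2\exp(-c\delta^2m)$ once $m\ge C\delta^{-2}s\log(3d/s)$; see \cite{FR}. Cand\`es, Romberg and Tao \cite{CRT} proved that it makes \eqref{L1} stable. We quote the version due to Cand\`es, in terms of the quantity
\[
E=\e+\frac{\|x-x_{[s]}\|_1}{\sqrt s}.
\]

\begin{theorem}[$\ell_1$-minimization, from \cite{Can}]\label{candes}
Suppose $\Phi$ satisfies the restricted isometry condition with parameters $(2s,\delta)$, where $\delta<\sqrt2-1$, and $\|e\|_2\le\e$. Then each solution $\hat x$ of \eqref{L1} obeys $\|\hat x-x\|_2\le C_\delta E$.
\end{theorem}

This theorem assumes nothing about $x$. Our question is whether the guarantee survives reweighting.

\section{Reweighted $\ell_1$-minimization}

Cand\`es, Wakin and Boyd \cite{CWB} proposed solving \eqref{L1} repeatedly, each time lowering the cost of the coordinates that were large in the previous solution. We scale their weights so that the largest possible weight is $1$. For a \emph{stability parameter} $a>0$, put $w(t)=a/(a+|t|)$, applied to vectors coordinatewise.

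\medskip
\noindent\textsc{Reweighted $\ell_1$-minimization}\nopagebreak

\noindent\fbox{\parbox{0.97\linewidth}{
\textsc{Input:} $u\in\R^m$, $a>0$, $\e\ge0$.\qquad\textsc{Output:} $x^1,x^2,\dots$

Set $x^0=0$. For $k=1,2,\dots$, let $x^k$ be a solution of
\[
\min_z\ \sum_{i=1}^d w(x^{k-1}_i)\,|z_i|\quad\text{subject to}\quad\|\Phi z-u\|_2\le\e .
\]}}
\medskip

Thus $x^1$ solves \eqref{L1}. Let $f(t)=a\log(1+t/a)$ and $F(z)=\sum_if(|z_i|)$. The function $f$ is concave and $f'=w$. Hence for $k\ge1$ and every feasible $z$,
\begin{equation}\label{descent}
F(x^{k+1})\le F(x^k)+\sum_iw(x^k_i)\big(|z_i|-|x^k_i|\big).
\end{equation}
Taking $z=x^k$ shows that $F(x^k)$ is nonincreasing for $k\ge1$, as observed in \cite{CWB}.

Needell proved the first error bound for this algorithm. Set $\rho=\sqrt2\delta/(1-\delta)$ and $\tau=\sqrt{1+\delta}/(1-\delta)$.

\begin{theorem}[Strong signals, from \cite{Nee}]\label{needell}
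In the setting of Theorem~\ref{candes}, let $x$ be $s$-sparse with all nonzero magnitudes at least $8\tau\e/(1-\rho)$. Then the limiting error of reweighted $\ell_1$-minimization, with $a\to0$, is at most $4\tau\e/(1+\rho)$.
\end{theorem}

The constant stays bounded as $\delta\to\sqrt2-1$, unlike that of Theorem~\ref{candes}. However, a single small coefficient voids the hypothesis. The extension to non-sparse signals in \cite{Nee} needs a gap of a factor more than $9$ between the $s$th and $(s+1)$st magnitudes.

To our knowledge, later work has not decided whether this algorithm is stable for general signals. Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} obtain better noiseless thresholds for a modified two-step method. Zhang \cite{Zh} and Zhang and Zhang \cite{ZZ} analyze penalized versions, where the user fixes a penalty level above the noise. In the algorithm above, the penalty level is a Lagrange multiplier that changes at every step. For reweighted least squares, examples of failure are given in \cite{ABH}.

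\section{Main Results}

Our first theorem removes the condition on the magnitudes. In its place, the noise parameter must exceed the true noise level by a small margin.

\begin{theorem}[Overestimated noise]\label{slack}
Suppose $\Phi$ satisfies the restricted isometry condition with parameters $(2s,\delta)$, where $\delta>0$. Let $x$ be arbitrary, let $\e>0$, and assume
\[
\|u-\Phi x_{[s]}\|_2\le(1-400\,\delta)\,\e .
\]
Then $\|x^k-x_{[s]}\|_2\le3\e$ for every $a>0$ and every $k\ge1$.
\end{theorem}

Without the margin we have the following bound.

\begin{theorem}[General upper bound]\label{upper}
Under the hypotheses of Theorem~\ref{candes}, for every $a>0$ and $k\ge1$,
\[
\|x^k-x\|_2\le C_\delta\,E\,\exp\Big(\frac{C_\delta E}{a\sqrt s}\Big).
\]
\end{theorem}

The next theorem shows that the margin in Theorem~\ref{slack} and the exponent in Theorem~\ref{upper} both have the right order.

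\begin{theorem}[Exponential instability]\label{lower}
There is an absolute constant $c>0$, and for each $\delta\in(0,1)$ a constant $c_\delta>0$, with the following property. For every sufficiently large $t$ there are $s,a,\e,x,e$ and a matrix $\Phi$ satisfying the restricted isometry condition with parameters $(2s,\delta)$, such that $t\le E/(a\sqrt s)\le2t$ and every run of the algorithm has
\[
\liminf_{k\to\infty}\|x^k-x\|_2\ge E\,\exp\Big(\frac{c_\delta E}{a\sqrt s}\Big).
\]
One may require either of the following.
\begin{itemize}
\item[(a)] The signal is $s$-sparse and $\|e\|_2\le(1-c\delta)\e$.
\item[(b)] There is no noise, $\e=0$, $\|x-x_{[s]}\|_2\le E$, and the $s$ largest coordinates of $x$ are as large as we please.
\end{itemize}
\end{theorem}

\noindent\textbf{Remarks.}

\textbf{1.} Take $\delta=1/800$, which needs only $O(s\log(3d/s))$ Gaussian measurements. By Lemma~\ref{rip} below, Theorem~\ref{slack} applies to every signal once $\e\ge2\|e\|_2+3\|x-x_{[s]}\|_2+3\|x-x_{[s]}\|_1/\sqrt s$. Its constant $3$ is smaller than that of Theorem~\ref{needell}, which is at least $4$.

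\textbf{2.} In Theorem~\ref{lower} the first iterate has error $O(E)$ when $\delta$ is small, so the loss is caused entirely by reweighting. Part (a) shows that the magnitude condition cannot simply be deleted from Theorem~\ref{needell} for small fixed $a$, however small $\delta$ is.

\textbf{3.} The non-sparse theorem of \cite{Nee} is proved by moving the tail of $x$ into the noise, so it concerns an enlarged noise parameter. It has also been quoted for the algorithm with $\e=0$ \cite[Lemma~3]{AFP}. Part (b) shows that this form does not hold uniformly over small fixed $a$.

\medskip
The examples behind Theorem~\ref{lower} are finely tuned. If either the noise or the matrix is Gaussian, no margin is needed for a bound independent of $a$. We begin with the noise. The uniqueness assumption below holds for almost every matrix, by the corresponding fact for the Lasso \cite{Tib}.

\begin{theorem}[Gaussian noise]\label{gnoise}
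There are absolute constants $C,C'$ for which the following holds. Fix an $s$-sparse $x$ and $\e>0$. Put $L=\log(3d/s)$ and $K=\lceil CsL\rceil$. Suppose $\Phi$ satisfies the restricted isometry condition with parameters $(2K,1/18)$, and \eqref{L1} has a unique solution for each $u$ for which it is strictly feasible. Let $e\sim N(0,\sigma^2I)$. With probability at least $1-2\exp(-sL)$, if $\|e\|_2<\e$ then for all $a>0$ and $k\ge1$,
\[
\|x^k-x\|_2\le C'\Big(\sigma\sqrt s\,L+\sqrt{\e^2-\|e\|_2^2}\Big).
\]
\end{theorem}

The experiments in \cite{CWB,Nee} use $\e^2=\sigma^2(m+2\sqrt{2m})$. For this choice the bound is typically $O(\sigma\sqrt sL+\sigma m^{1/4})$, whereas $\e$ is of order $\sigma\sqrt m$.

The last theorem concerns the algorithm with equality constraints, which is told nothing about the noise. We assume that the solver returns basic solutions, so that each $x^k$ is $m$-sparse.

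\begin{theorem}[Gaussian matrices]\label{gmatrix}
There are absolute constants $c,C>0$ for which the following holds. Let $d\ge2m$ and $1\le s\le cm/\log(d/m)$. Fix arbitrary $x$ and $e$, let $\Phi$ have independent $N(0,1/m)$ entries, and take $\e=0$. With probability at least $1-C\exp(-cm)$, for all $a>0$ and $k\ge1$,
\[
\|x^k-x\|_2\le(d/m)^C\big(\|x-x_{[s]}\|_2+\|e\|_2\big).
\]
\end{theorem}

When $d/m$ is bounded, this extends Wojtaszczyk's instance optimality theorem \cite{Woj} from $x^1$ to all iterates. We do not know whether the factor $(d/m)^C$ can be made constant, or whether $K=O(s)$ suffices in Theorem~\ref{gnoise}. In all our results, $a$ is fixed during a run.

\subsection{Proofs}

We prove the upper bounds here and Theorem~\ref{lower} in Section~\ref{sec:run}. The notation $O(\cdot)$ hides absolute constants. Write $\|v\|_{(s)}=\|v\|_2+\|v\|_1/\sqrt s$. The first lemma is standard.

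\begin{lemma}\label{rip}
Every $v$ is a sum of $s$-sparse vectors whose Euclidean norms add up to at most $\|v\|_{(s)}$. If $\Phi$ satisfies the restricted isometry condition with parameters $(2s,\delta)$, then $\big|\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_{(s)}^2$.
\end{lemma}

\begin{proof}
Split $v$ into blocks $v^0,v^1,\dots$ of size $s$ in decreasing order of magnitude. Then $\|v^{j+1}\|_2\le\|v^j\|_1/\sqrt s$ and $|\ip{v^i}{(\Phi^T\Phi-I)v^j}|\le\delta\|v^i\|_2\|v^j\|_2$. Sum these inequalities.
\end{proof}

The second lemma is a quantitative form of the comparison between concave penalties and the $\ell_1$-norm due to Gribonval and Nielsen \cite{GN}.

\begin{lemma}\label{cone}
Suppose $F(y+h)\le F(y)+b$. Let $t$ be the $K$th largest magnitude in $h$, and put $\theta=t/f(t)$, with $\theta=1$ if $t=0$. If $b\ge0$, then
\[
\|h-h_{[K]}\|_1\le\|h_{[K]}\|_1+\theta\,\big(b+2\|y-y_{[K]}\|_1\big).
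\]
The same holds with $\|\cdot\|_1$ in place of $F$ and $\theta=1$.
\end{lemma}

\begin{proof}
Let $T$ index the $K$ largest magnitudes in $y$. Subadditivity of $f$ gives $F(h_{T^c})\le F(h_T)+b+2F(y_{T^c})$. Since $F\le\|\cdot\|_1$, it follows that
\[
F(h-h_{[K]})\le F(h_{[K]})+b+2\|y-y_{[K]}\|_1 .
\]
The case $t=0$ is trivial. Otherwise concavity gives $\theta f(v)\ge v$ for $v\le t$ and $\theta f(v)\le v$ for $v\ge t$. Multiply the last display by $\theta$.
\end{proof}

As $F(x^k)\le F(x^1)$, the lemma with $y=x^1$ and $b=0$ yields
\begin{equation}\label{inherit}
x^1\text{ is $K$-sparse}\quad\Longrightarrow\quad\|x^k-x^1\|_1\le2\sqrt K\,\|x^k-x^1\|_2\quad\text{for all $a$ and $k$.}
\end{equation}
So we aim to show that the first iterate is sparse. For the Lasso with a sufficiently large penalty level this is known \cite{BRT,FTZ,Fou}, and we use the counting argument of those papers. The next lemma converts a margin in $\e$ into a lower bound on the penalty level.

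\begin{lemma}\label{first}
Suppose $\Phi$ satisfies the restricted isometry condition with parameters $(2s,1/18)$, $x$ is $s$-sparse, and $\Delta=\e^2-\|e\|_2^2>0$. Put $h=x^1-x$ and $r=u-\Phi x^1$. Then $\|h\|_{(s)}\le3\|h\|_2$ and $\|\Phi h\|_2^2\ge\|h\|_2^2/2$. If $x^1\ne0$, then $\|r\|_2=\e$ and $\Phi^Tr\in\lambda\,\partial\|x^1\|_1$ for some $\lambda\ge\sqrt{\Delta/(2s)}$.
\end{lemma}

\begin{proof}
Since $\|x^1\|_1\le\|x\|_1$, the first two claims follow from Lemmas~\ref{cone} and~\ref{rip}. The point $x$ is strictly feasible. So if $x^1\neq0$, the optimality conditions give $\|r\|_2=\e$ and a multiplier $\lambda>0$. Expanding $\|e\|_2^2=\|r+\Phi h\|_2^2$, we get
\[
\Delta+\|\Phi h\|_2^2=-2\ip{\Phi^Tr}{h}\le2\lambda(\|x\|_1-\|x^1\|_1)\le2\lambda\sqrt s\,\|h\|_2 .
\]
In particular $h\ne0$. The left side is at least $2\sqrt\Delta\,\|\Phi h\|_2\ge\sqrt{2\Delta}\,\|h\|_2$.
\end{proof}

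\begin{proof}[Proof of Theorem~\ref{slack}]
Replace $x$ by $x_{[s]}$ and $e$ by $u-\Phi x_{[s]}$. Put $\eta=400\delta\le1$, so that $\Delta\ge\eta\e^2$. Let $K=\lceil5s/\eta\rceil$, so that $\delta K/s\le6/400$.

Suppose the support of $x^1$ contains a set $T$ of size $K$. Lemma~\ref{rip} gives $\|\Phi_T\|^2\le2$ for the column submatrix $\Phi_T$. Lemma~\ref{first} then gives
\[
K\eta\e^2/(2s)\le K\lambda^2=\|\Phi_T^Tr\|_2^2\le2\e^2,
\]
contrary to the choice of $K$. Thus $x^1$ is $K$-sparse.

By \eqref{inherit} and Lemma~\ref{first}, both $v=x^k-x^1$ and $v=x^1-x$ satisfy $\|v\|_{(s)}\le3\sqrt{K/s}\,\|v\|_2$. Both have $\|\Phi v\|_2\le2\e$, so Lemma~\ref{rip} gives $\|v\|_2\le3\e$. Hence $\|x^k-x\|_{(s)}\le18\sqrt{K/s}\,\e$. A last use of Lemma~\ref{rip} gives
\[
\|x^k-x\|_2^2\le4\e^2+324\,(\delta K/s)\,\e^2\le9\e^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Here $C$ denotes constants depending only on $\delta$. The argument of \cite{Can} shows that every vector $h$ satisfies
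\[
\|h_{[2s]}\|_2\le\tau\|\Phi h\|_2+\frac{\rho}{\sqrt s}\|h-h_{[s]}\|_1,\qquad
\|h-h_{[2s]}\|_2\le\frac1{\sqrt s}\|h-h_{[s]}\|_1 .
\]
Take $h=x^k-x$, so that $\|\Phi h\|_2\le2\e$. Since $\rho<1$ and $\theta\ge1$, Lemma~\ref{cone} with $y=x$ and $K=s$ gives
\begin{equation}\label{nsp}
\|h\|_1+\sqrt s\,\|h\|_2\le C\theta\,(\sqrt sE+b).
\end{equation}
For $k=1$, the $\ell_1$ version of the lemma with $b=0$ yields $\|x^1-x\|_1\le C\sqrt sE$. For general $k$ we have $F(x^k)\le F(x^1)\le F(x)+\|x^1-x\|_1$. So \eqref{nsp} holds with $b=C\sqrt sE$.

It remains to bound $\theta=t/f(t)$ when $t>0$. From $st\le\|h\|_1\le C\sqrt sE\,t/f(t)$ we obtain $f(t)\le CE/\sqrt s$. With $v=f(t)/a$,
\[
\theta=\frac{\exp(v)-1}{v}\le\exp(v)\le\exp\Big(\frac{CE}{a\sqrt s}\Big).\qedhere
\]
\end{proof}

For Gaussian noise, a change of variables replaces the margin. The next lemma is related to the identity between the expected support size of the Lasso and its degrees of freedom \cite{ZHT}.

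\begin{lemma}\label{jac}
In the setting of Theorem~\ref{gnoise}, let $v$ be the part of $x^1$ outside the support of $x$, and let $N$ be its number of nonzero coordinates. Then
\[
\E\Big[\mathbf 1_{\{\|e\|_2<\e<\|u\|_2\}}\;2^N\exp\Big(-\frac{\|e+\Phi v\|_2^2-\|e\|_2^2}{2\sigma^2}\Big)\Big]\le1 .
\]
\end{lemma}

\begin{proof}
On the indicated set of vectors $u$, define $\Gamma(u)=u+\Phi v$. For the data $\Gamma(u)$, the vector $x^1+v$ has the same signs and the same residual $r$ as $x^1$ has for $u$. It therefore satisfies the optimality conditions of \eqref{L1}. It is the only solution, because $x+v$ is strictly feasible. So $\Gamma(u)$ determines $v$, and $\Gamma$ is injective.

Fix the support $T$ and the signs $\varsigma$ of $x^1$. Uniqueness forces $\Phi_T$ to have independent columns. Let $q$ be the component of $u$ orthogonal to the range of $\Phi_T$. Then $r=q+\lambda\Phi_T(\Phi_T^T\Phi_T)^{-1}\varsigma$, and $\|r\|_2=\e$ determines $\lambda>0$. Hence $r$ depends only on $q$. The map $\Gamma$ preserves $q$. For fixed $q$ it doubles $N$ of the coefficients in $u=r+\Phi_Tx^1_T$. By Fubini's theorem, it multiplies volumes by $2^N$.

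Let $p$ be the density of $u$. Summing over $(T,\varsigma)$ and using injectivity, we get $\int2^Np(\Gamma(u))\,du\le1$. This is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gnoise}]
Put $\nu=5\sigma\sqrt{sL}$. By Gaussian concentration and a union bound, $\|\Phi_T^Te\|_2\le\nu$ for all $|T|=s$, except with probability $\exp(-sL)$. On this event, Lemma~\ref{rip} gives $|\ip{e}{\Phi z}|\le\nu\|z\|_{(s)}$ for every $z$. Feasibility of $x^k$ then implies
\begin{equation}\label{feas}
\|\Phi(x^k-x)\|_2^2\le\Delta+2\nu\|x^k-x\|_{(s)} .
\end{equation}
With Lemma~\ref{first}, this shows that $h=x^1-x$ has $\|h\|_{(s)}+\|\Phi h\|_2=O(\nu+\sqrt\Delta)$.

We claim that $x^1$ is $K$-sparse, and may assume $x^1\ne0$. First let $\Delta\ge8\nu^2$. If the support of $x^1$ contains a set $T$ of size $K$, then
\[
\sqrt{K\Delta/(2s)}\le\|\Phi_T^T(e-\Phi h)\|_2\le\sqrt{K/s}\,\nu+O(\sqrt\Delta).
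\]
This forces $K=O(s)$, which is false for large $C$. Next let $\Delta<8\nu^2$. The vector $v$ of Lemma~\ref{jac} is a restriction of $h$, so $\|e+\Phi v\|_2^2-\|e\|_2^2=O(\nu^2)$. That lemma and Markov's inequality give $N=O(sL)$, except with probability $\exp(-sL)$. The claim follows.

Put $g=x^k-x^1$. By \eqref{inherit} and Lemma~\ref{rip} at sparsity $K$, we have $\|g\|_2^2\le2\|\Phi g\|_2^2$. Then \eqref{feas} gives
\[
\|g\|_2^2=O\big(\Delta+\nu^2+\nu\sqrt{K/s}\,\|g\|_2\big).
\]
Thus $\|g\|_2=O(\sqrt\Delta+\nu\sqrt L)$, which completes the proof.
\end{proof}

When $\e=0$, the first iterate typically has $m$ nonzero coordinates, and \eqref{inherit} does not help. Instead we show that, at every basic solution, $F$ is close to an increasing function of the unknown error. Let $\Lambda=d/m\ge2$, and let $x_1^*\ge x_2^*\ge\dots$ be the sorted magnitudes of $x$.

\begin{lemma}\label{proxy}
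In the setting of Theorem~\ref{gmatrix}, with probability at least $1-C\exp(-m)$, every $m$-sparse $z$ with $\Phi z=u$ and every $a>0$ satisfy
\[
\frac{F(z)}a=\sum_{i=1}^m\log\Big(1+\frac{x_i^*+\beta}a\Big)+O(m\log\Lambda),\qquad\text{where }\beta=\frac{\|z-x\|_2}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
We may assume $m\ge4$. Almost surely each such $z$ is supported on a set $T$ of size $m$ with $z_T=\Phi_T^{-1}u$. There are at most $(3\Lambda)^m$ sets. Fix one, and put $h=z-x$ and $\xi=\Phi x_{T^c}+e$. If $x_{T^c}=0$ and $e=0$, then $z=x$ and the claim is trivial. Otherwise $h_T=\Phi_T^{-1}\xi$ is almost surely nonzero. Its law is rotation invariant, since $\xi$ is independent of $\Phi_T$. So $h_T=\beta_Tv$, where $\beta_T=\|h_T\|_2/\sqrt m$ and $v$ is independent of $\beta_T$ and uniform on the sphere of radius $\sqrt m$. Set
\[
Y=\sum_{i\in T}\log_+\frac{|x_i|+\beta_T}{|x_i+\beta_Tv_i|}.
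\]
Any $m-2$ coordinates of $v$ are uniform on the ball of radius $\sqrt m$, so their density is at most $C^m$ times the standard Gaussian density. For a standard normal $g$, we have $\sup_t\E\big((|t|+1)/|t+g|\big)^{1/2}<\infty$. Splitting $T$ into two halves and applying Cauchy--Schwarz gives $\E\exp(Y/4)\le C^m$. A bound on the density of $\xi$ also gives $\mathbb P(\|\xi\|_2<t\|x_{T^c}\|_2)\le(Ct)^m$.

We have $\|\xi\|_2\le\|\Phi\|\|h_T\|_2$, and $\|\Phi\|\le4\sqrt\Lambda$ except with probability $\exp(-m)$. A union bound now shows, with the stated probability, that $Y=O(m\log\Lambda)$ and $\beta\le\Lambda^{O(1)}\beta_T$ for all $T$. Consequently
\[
\sum_{i\in T}\log(a+|z_i|)\ge\sum_{i\in T}\log(a+|x_i|+\beta)-O(m\log\Lambda).
\]
In the other direction, the left sum exceeds the right sum by at most $\sum_{i\in T}|h_i|/\beta\le m$. Finally, replace $T$ in the right sum by the set $T^*$ of the $m$ largest magnitudes of $x$. This increases the sum by an amount between $0$ and $\sum_{i\in T^*\setminus T}|x_i|/\beta$. That is at most $m$, because $|x_i|=|h_i|$ outside $T$.
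\end{proof}

\begin{proof}[Proof of Theorem~\ref{gmatrix}]
We may take $s$ as large as allowed. Then $s\le m/4$ and $d/s\le\Lambda^{O(1)}$. With the required probability, Lemma~\ref{proxy} applies, the restricted isometry condition holds with parameters $(2s,0.4)$, and all $m$ singular values of $\Phi$ are at least $1/5$; see \cite{FR}.

Put $E_2=\|x-x_{[s]}\|_2+\|e\|_2$ and $x'=x+\Phi^\dagger e$. Then $\Phi x'=u$, $\|x'-x\|_2\le5E_2$, and
\[
E':=\|x'-x'_{[s]}\|_1/\sqrt s\le5\sqrt{d/s}\,E_2 .
\]
If $a\sqrt s\ge E'$, apply Theorem~\ref{upper} to $x'$. Otherwise $a\sqrt m\le\Lambda^{O(1)}E_2$. Let $\beta_k=\|x^k-x\|_2/\sqrt m$. Theorem~\ref{candes} for $x'$ gives $\beta_1\sqrt m\le\Lambda^{O(1)}E_2$, so we may assume $\beta_k\ge\beta_1$. For $i>m/2$ we have $x_i^*\le b:=2E_2/\sqrt m$. Since $F(x^k)\le F(x^1)$, Lemma~\ref{proxy} yields
\[
\frac m2\log\frac{a+b+\beta_k}{a+b+\beta_1}=O(m\log\Lambda).
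\]
Hence $\beta_k\le\Lambda^{O(1)}(a+b+\beta_1)\le\Lambda^{O(1)}E_2/\sqrt m$.
\end{proof}

\section{An Unstable Run and Its Limit}\label{sec:run}

We prove Theorem~\ref{lower} by prescribing the iterates and their dual certificates, and then building a matrix that produces them. The run has two phases. First, $K$ spurious coordinates are switched on, two at a time, so slowly that $F$ hardly decreases. Then they grow geometrically, changing signs, inside a subspace on which $\Phi$ is small. A growth step adds only $O(Ka)$ to their share of $F$. It is paid for by lowering the total mass of many tiny \emph{fuel} coordinates, and the supply lasts for a number of steps proportional to $1/a$.

Let $\delta$ be smaller than a suitable absolute constant. We will obtain restricted isometry constant $O(\delta)$, and the theorem follows on rescaling $\delta$. We choose in turn $a$ small, $s$ large, a time step $\eta$ small with $1/\eta$ an integer, and an integer $n'$ large. Each choice may depend on the earlier ones, and $o(1)$ refers to $\eta\to0$. Put $J=\lfloor\delta^4/a\rfloor$, let $K$ be a multiple of $2^J$ in $[s/\delta^2,2s/\delta^2]$, and set
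\[
\alpha=1000Ka,\qquad n=\Big\lceil\frac{1000s}{\delta a}\Big\rceil,\qquad\Theta=\frac K2+3 .
\]
Then $\alpha J=O(\delta^2s)$, $\Theta\sqrt a\le\delta^4s$ and $J\ge\log(1/a)$.

The \emph{core} coordinates consist of a block $S$ of size $s$, a block $B$ of size $K$, and $\Theta+1$ \emph{clock groups} of size $n$. The \emph{mass} of a group is the sum of its coordinates. Its \emph{centering rows} are the rows of the matrix that subtracts the mean from a vector on that group.

\subsection{The trajectory}

\emph{Growth.} Identify $B$ with $K/2^J$ copies of the cube $\{\pm1\}^J$. Let $\chi^1,\dots,\chi^J\in\R^B$ be the coordinate functions, and let $\chi^0$ be the all-ones vector. Let $\Pi$ be the orthogonal projection onto the span of $\chi^0,\dots,\chi^J$. Starting from $W_0=K\sqrt a$, define for $0\le j\le J$
\[
T_j=\frac\alpha{W_j},\qquad P^j=\sum_{i=0}^j\big(1+3(j-i)\big)T_i\chi^i,\qquad W_{j+1}=\|w(P^j)\|_1 .
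\]
Thus $T_0=1000\sqrt a$. With products of vectors taken coordinatewise,
\begin{equation}\label{growth}
\tfrac12T_j\le\chi^jP^j\le\tfrac32T_j,\qquad500\le T_{j+1}/T_j\le2000 .
\end{equation}
Indeed, the second bound for indices below $j$ gives the first for $j$. Then $a+|P^j|$ lies between $T_j/2$ and $2T_j$, which gives the second for $j$.

Put $\gamma^0=\sqrt a\,\chi^0$, and $\gamma^j=\chi^jw(P^{j-1})$ for $1\le j\le J$. All entries of these vectors are at most $\sqrt a$ in magnitude. Since $P^{j-1}$ depends only on $\chi^1,\dots,\chi^{j-1}$,
\begin{equation}\label{pairing}
\Pi\gamma^j=\xi^j:=\frac{W_j}K\chi^j,\qquad
\ip{\gamma^i}{P^j}=\ip{\xi^i}{P^j}=\begin{cases}\alpha(1+3(j-i)),&i\le j,\\0,&i>j.\end{cases}
\end{equation}
By \eqref{growth}, $\|\xi^j\|_2\le500^{-j}\sqrt{Ka}$.

\emph{Switching on.} Let $\varphi(\theta)=\cos^4(\pi\theta/4)$ for $|\theta|\le2$ and $\varphi(\theta)=0$ otherwise. Define a $C^2$ curve $b(\theta)\in\R^{\Theta+1}$, $\theta\ge0$, by $b_1(\theta)=\theta\varphi(\theta)$ and $b_i(\theta)=\varphi(\theta-i)$ for $i\ge2$. It starts at $0$ and has $O(1)$ nonzero coordinates at each time. Moreover,
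\begin{equation}\label{embed}
\min(|\theta-\theta'|,1)=O\big(\|b(\theta)-b(\theta')\|_2\big)\qquad(0\le\theta<\theta'\le\Theta).
\end{equation}
For $\theta'\le1/2$ this holds because $b_1'>1/5$ on $[0,1/2]$. Otherwise use the coordinate $i=\lfloor\theta'+3/2\rfloor$. It is nondecreasing up to time $\theta'$, and its derivative is bounded below on $[\theta'-1/4,\theta']$.

Split $B$ into antipodal pairs, numbered $i=2,\dots,K/2+1$. Define core vectors $C(\theta)$ and $Z(\theta)$ by the following values on each coordinate:
\[
\begin{array}{lll}
\text{on $S$:}&C=1/2,&Z=0;\\
\text{on clock group $i$:}&C=1-\delta^2b_i(\theta),&Z=a(1/C-1);\\
\text{on pair $i$:}&C=\sqrt a+(1-\sqrt a)\,b_i(\theta),\quad&Z=a(1/C-1)\,\mathbf 1_{\{\theta\ge i\}}.
\end{array}
\]
On $B$, the coordinates of $Z$ lie in $[0,\sqrt a]$. They are $O(1)$-Lipschitz in $\theta$, since $a/C^2\le1$ and $C(i)=1$ on pair $i$. For $\theta\ge\Theta$ they all equal $\sqrt a-a$.

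\emph{The sequence.} Let $N=\Theta/\eta+1$ and $M=N+J$. For $1\le k\le M$, put
\[
\theta_k=\min((k-1)\eta,\Theta),\qquad j_k=\max(k-N,0).
\]
Set $z^0=0$. Let $z^k=Z(\theta_k+\eta)$, except that $z^k_B=P^{j_k}$ when $k\ge N$. Let $\lambda^k=C(\theta_k)_B-\gamma^0$. This vector is nonnegative, constant on pairs, and zero for $k\ge N$. In particular it is orthogonal to $\chi^1,\dots,\chi^J$.

Define $c^k$ to be $1/2$ on $S$, $w(z^{k-1})$ on the clock groups, and $\gamma^{j_k}+\lambda^k$ on $B$. On the clock groups it equals $C(\theta_k)$ for $k\le N$ and $C(\Theta+\eta)$ for $k>N$. We have
\begin{equation}\label{subgrad}
|c^k_i|\le w(z_i^{k-1}),\qquad c^k_i=w(z^{k-1}_i)\sign z^k_i\quad\text{if }z^k_i\ne0 .
\end{equation}
This is immediate outside $B$. On $B$ with $k>N$, it follows from \eqref{growth}. Now consider pair $i$ with $k\le N$. If $\theta_k\ge i$, then $w(z^{k-1})=C(\theta_k)$ and $z^k\ge0$ there. If $\theta_k<i$, then $\theta_k+\eta\le i$, so $z^{k-1}$ and $z^k$ both vanish there.

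The next lemma is a strict cyclic monotonicity property. It will allow one matrix to produce all $M$ steps. Define
\begin{align*}
\psi_k&=\int_0^{\theta_k}\ip{Z(\theta+\eta)}{C'(\theta)}\,d\theta-2\alpha j_k,\\
G_{kl}&=\psi_l-\psi_k+\ip{z^l}{c^k-c^l},\\
D_{kl}&=Ka\,|j_k-j_l|+\delta^3s\,\|b(\theta_k)-b(\theta_l)\|_2^2 .
\end{align*}
By \eqref{embed}, $D_{kl}>0$ when $k\ne l$.

\begin{lemma}\label{mono}
For all $k,l$ we have $G_{kl}\ge250D_{kl}$, $|\psi_k|=O(\delta^2s)$ and $(\psi_k-\psi_l)^2=O(\delta^2s)D_{kl}$.
\end{lemma}

\begin{proof}
Apart from an $o(1)$ term that is present only when $j_k\ne j_l$, we have $G_{kl}=G'+G''+G'''$, where
\begin{align*}
G'&=\int_{\theta_l}^{\theta_k}\ip{Z(\theta_l+\eta)-Z(\theta+\eta)}{C'(\theta)}\,d\theta,\\
G''&=2\alpha(j_k-j_l)+\ip{z^l_B}{\gamma^{j_k}-\gamma^{j_l}},\\
G'''&=\mathbf 1_{\{l\ge N\}}\ip{P^{j_l}-(\sqrt a-a)\chi^0}{\lambda^k}.
\end{align*}
Here $G'''\ge0$, because the coefficient of $\chi^0$ in $P^j$ is at least $T_0$. Next, $G''\ge\alpha|j_k-j_l|$. For $l\ge N$ this follows from \eqref{pairing}. For $l<N$ it follows from $|\ip{z^l_B}{\gamma^j}|\le Ka$.

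To bound $G'$, write $h=|\theta_k-\theta_l|$ and $Q=\|b(\theta_k)-b(\theta_l)\|_2^2$. First put $\eta=0$ in the integrand. A clock coordinate whose $C$-values at $\theta_l,\theta_k$ are $v_0,v_1\in(0,1]$ contributes
\[
\int_{v_0}^{v_1}\Big(\frac a{v_0}-\frac av\Big)dv\ge\frac a2(v_1-v_0)^2 .
\]
So the clock groups contribute at least $na\delta^4Q/2\ge500\delta^3sQ$. On these groups $Z$ is $C^2$, so restoring $\eta$ changes the total by $o(1)h^2$. By \eqref{embed} and $h\le\Theta$, this is $o(1)Q$. The block $B$ contributes
\[
O\big(\min(h^2,h\sqrt a)\big)=O(1+\Theta\sqrt a)\,Q,
\]
which is at most $\delta^3sQ$ in magnitude. This proves the first claim.

Consider the integral in $\psi_k$ as a function of its upper limit. With $\eta=0$, clock group $i$ contributes $na(\log C_i-C_i+1)$, where $C_i=1-\delta^2b_i$. The sum of these terms and its derivative are both $O(\delta^3s)$. Restoring $\eta$ changes the derivative by $o(1)$, and $B$ adds $O(\sqrt a)$ to the derivative. So the integral is $O(\delta^3s)$ and is $O(\delta^3s)$-Lipschitz on $[0,\Theta]$. The remaining claims follow from \eqref{embed} and $\alpha J=O(\delta^2s)$.
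\end{proof}

\subsection{The matrix}

The table defines a matrix $A$ on the core coordinates, together with vectors $\bar r$ and $p^k$ indexed by its rows. In the last line, $c^k_{(i)}$ is the common value of $c^k$ on clock group $i$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{clcc}
&entries of $Az$&$\bar r$&$p^k$\\\hline
R1&$z_S$&$1/2$&$0$\\
R2&$(I-\Pi)z_B$&$0$&$c^k_B$\\
R3&centering rows of each clock group&$0$&$0$\\
R4&$\ip{\chi^0}{z_B}/K$&$0$&$\ip{\chi^0}{\lambda^k}$\\
R5&$\ip{\xi^j-\xi^{j+1}}{z_B}/\sqrt{Ka}$, \ $0\le j<J$&$0$&$\sqrt{Ka}\,\mathbf 1_{\{j\ge j_k\}}$\\
R6&$2\ip{\xi^J}{z_B}/\sqrt s$&$\sqrt s/2$&$0$\\
R7&$\sqrt{\delta/s}\,\times$ total mass of the clock groups&$\sqrt{s/\delta}$&$0$\\
R8&$\sqrt{\delta/s}\,\times$ mass of clock group $i$&$0$&$\sqrt{s/\delta}\,(c^k_{(i)}-1)$
\end{tabular}
\end{center}

\begin{lemma}\label{core}
The matrix $A$ is injective, $\ip{\bar r}{p^k}=0$, and $A^T(\bar r+p^k)=c^k$. Moreover,
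\[
\|p^k\|_2+\|Az^k\|_2=O(\delta\sqrt s),\qquad\|p^k-p^l\|_2^2\le10D_{kl}.
\]
\end{lemma}

\begin{proof}
Rows R5 and R6 determine $\Pi z_B$, and rows R1--R3 and R8 determine the rest of $z$. The vectors $\bar r$ and $p^k$ have disjoint supports. In $A^T(\bar r+p^k)$, rows R2 give $(I-\Pi)c^k_B$, row R4 gives $\Pi\lambda^k$, and rows R5--R6 telescope to $\xi^{j_k}=\Pi\gamma^{j_k}$. These add up to $c^k_B$. The identity is clear outside $B$.

The table gives $\|p^k\|_2^2=O(KaJ+\delta^3s+1)=O(\delta^2s)$. With $Q$ as above, it also gives
\[
\|p^k-p^l\|_2^2\le(9Ka+o(1))\,|j_k-j_l|+(\delta^3s+O(1))\,Q\le10D_{kl}.
\]
It remains to bound $Az^k$. Rows R1 and R3 vanish. The clock masses are nonnegative and add up to $O(\delta s)$, which handles R7--R8. Rows R4--R6 form a matrix of norm $O(1)$. So for $k<N$ it suffices to note that $\|z^k_B\|_2^2\le Ka$. For $k\ge N$, rows R2 vanish and R4 is bounded independently of $s$. By \eqref{pairing}, each entry in R5 is $O(\sqrt{Ka})$, and R6 is $O(\alpha/\sqrt s)$.
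\end{proof}

We now treat part (a). Add two rows in which the core columns vanish, and pad $Az$ with zeros accordingly. Put
\[
u=\big(\bar r,\sqrt{s/\delta},0\big),\qquad\e^2=\|u\|_2^2-\frac s8=\frac{2s}\delta+\frac{3s}8 .
\]
Let $x$ equal $1/2$ on $S$ and $0$ elsewhere. Then $\|e\|_2^2=\e^2-s/8\le(1-\delta/24)\e^2$, as part (a) requires.

Define $y^k=(-p^k,y_0^k,y_1^k)$ by
\[
y_0^k=\tfrac12\sqrt{\delta/s}\,\big(s/8+\delta s-2\psi_k\big),\qquad
y_1^k=\big(\delta s-2\psi_k-(y_0^k)^2-\|p^k\|_2^2\big)^{1/2}.
\]
The quantity under the root is at least $\delta s/2$. These choices give $\|y^k\|_2^2=\delta s-2\psi_k$, and the vector $r^k=u-y^k$ has norm exactly $\e$. By Lemmas~\ref{mono} and~\ref{core}, the last two rows contribute $O(\delta)D_{kl}$ to $\|y^k-y^l\|_2^2$. Hence $\|y^k-y^l\|_2^2\le11D_{kl}$.

Let $v^l=y^l-Az^l$ and $t_l=\ip{v^l}{r^l}$. Then $\|v^l\|_2=O(\sqrt{\delta s})$ and $t_l=s/16+O(\sqrt\delta\,s)$. For $k\ne l$,
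\[
\ip{v^l}{r^l-r^k}=\ip{y^l}{y^k-y^l}+\ip{z^l}{c^k-c^l}=G_{kl}-\tfrac12\|y^k-y^l\|_2^2>0 .
\]
The left side is $O(\delta s)$ by Cauchy--Schwarz. So the vectors $h^l=v^l/t_l$ satisfy
\begin{equation}\label{fuel}
\ip{h^l}{r^l}=1,\qquad0<\ip{h^l}{r^k}<1\quad(k\ne l).
\end{equation}
For each $l\le M$, add a \emph{fuel group} of $n'$ columns equal to $h^l$. Then append the centering rows of each fuel group, padding $u$, $y^k$ and $r^k$ with zeros. This is the matrix $\Phi$.

\begin{lemma}\label{isrip}
The matrix $\Phi$ satisfies the restricted isometry condition with parameters $(2s,O(\delta))$.
\end{lemma}

\begin{proof}
Let $v$ be a $2s$-sparse unit vector, so that $\|v\|_1\le\sqrt{2s}$. By the fourth moment bound for sums of independent signs, each unit vector $y$ in the range of $\Pi$ has $\|y\|_4^4\le3/K$. H\"older's inequality gives $\|\Pi v_B\|_2^2\le\sqrt{6s/K}=O(\delta)$.

Consider rows R1--R3 together with the fuel centering rows. Without the vectors $h^l$, they map $v$ to a vector of squared norm
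\[
1-\|\Pi v_B\|_2^2-O(s/n+s/n')=1-O(\delta).
\]
In these rows each $h^l$ has norm $O(\delta/\sqrt s)$ by Lemma~\ref{core}, so the $h^l$ add a vector of norm $O(\delta)$. The remaining rows map $v$ to a vector of norm $O(\|\Pi v_B\|_2+\sqrt{\delta/s}\,\|v\|_1)=O(\sqrt\delta)$. Adding the squared norms proves the lemma.
\end{proof}

\begin{lemma}\label{follows}
For $1\le k\le M$, the iterate $x^k$ is unique. It equals $z^k$ on the core, $t_k/n'$ on each coordinate of fuel group $k$, and $0$ elsewhere.
\end{lemma}

\begin{proof}
Call this vector $X^k$, with $X^0=0$, and argue by induction. We have $\Phi X^k=y^k$, so $X^k$ is feasible. The vector $\Phi^Tr^k$ equals $c^k$ on the core and $\ip{h^l}{r^k}$ on fuel group $l$. All fuel weights at step $k$ equal $1$, except those of group $k-1$, which tend to $1$ as $n'\to\infty$. So for large $n'$, \eqref{subgrad} and \eqref{fuel} show that every feasible $z$ obeys
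\[
\sum_iw(X_i^{k-1})|z_i|\ge\ip{r^k}{\Phi z}\ge\ip{r^k}{u}-\e^2=\ip{r^k}{\Phi X^k}=\sum_iw(X_i^{k-1})|X^k_i| .
\]
Equality forces $\Phi z=y^k$, and forces $z$ to vanish on the fuel groups $l\ne k$. The row containing $y_0^k$ and the centering rows then determine $z$ on fuel group $k$. Injectivity of $A$ determines the rest.
\end{proof}

\subsection{The later iterates}

By \eqref{growth}, $x^M$ is already exponentially large. We show that the algorithm never returns. Let
\[
z^*=\frac s4\sum_{j=0}^J\frac{\chi^j}{W_j},
\]
supported on $B$, so that $\ip{\xi^j}{z^*}=s/4$ for all $j$. Then $Az^*$ equals $\sqrt s/2$ in R6, is at most $1/\sqrt a$ in R4, and vanishes elsewhere. Hence $\|u-\Phi z^*\|_2^2\le\|u\|_2^2-s/4+1/a\le\e^2$, and $z^*$ is feasible. Its weighted norm at step $M+1$ is at most $W_{J+1}\,s/(2W_J)\le s/1000$.

Now apply \eqref{descent} with $k=M$ and $z=z^*$. The fuel contribution to $F(x^M)-\sum_iw(x_i^M)|x^M_i|$ tends to $0$ as $n'\to\infty$. The clock groups contribute $O(\delta s)$. The block $B$ contributes at most $Ka\log(1+2T_J/a)=O(KaJ)=O(\delta^2s)$. Therefore
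\begin{equation}\label{trap}
F(x^k)\le s/500\qquad\text{for all }k>M .
\end{equation}

All iterates are constant on each clock and fuel group. Indeed, suppose the weights are, but a minimizer is not. Averaging it over each group does not increase the cost and makes the constraint inactive. Scaling it down then lowers the cost, which is a contradiction. A group of size $\ell\in\{n,n'\}$ and mass $t$ thus contributes
\[
\ell a\log\Big(1+\frac{|t|}{\ell a}\Big)\ge\tfrac12\min(|t|,s)
\]
to $F$. By \eqref{trap}, for $k>M$ the $\ell_1$-norm of $x^k$ on all the groups together is at most $s/250$.

All iterates also vanish on $S$. To see this, let $r=u-\Phi x^k$. By optimality, $\|r\|_2=\e$ and $\Phi^Tr$ is $\lambda>0$ times a subgradient of the weighted norm at $x^k$. Thus $\ip{r}{\Phi x^k}\ge0$, and so $\|\Phi x^k\|_2^2\le\|u\|_2^2-\e^2=s/8$. Since $\Phi x^k$ vanishes in the centering rows, a clock column has inner product $1+O(\sqrt\delta)$ with $r$. The weights are at most $1$, so $\lambda>1/2$. If $i\in S$ had $x_i^{k-1}=0\ne x_i^k$, we would get $1/2-x^k_i=\lambda\sign x_i^k$, which is impossible.

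Feasibility gives $\ip{\Phi^Tu}{x^k}\ge s/16$. The vector $\Phi^Tu$ equals $\xi^J$ on $B$, $1$ on the clock groups, and $1+\ip{h^l}{y^l}=1+O(\delta)$ on fuel group $l$. Hence $\ip{\xi^J}{x^k_B}\ge s/16-s/125\ge s/20$ for $k>M$. It follows that
\begin{equation}\label{final}
\|x^k-x\|_2\ge\frac s{20\|\xi^J\|_2}\ge500^J\,\frac{\delta\sqrt s}{30\sqrt a}\ge\exp(J)\sqrt{3s/\delta}\qquad(k>M).
\end{equation}
Here $E=\e\le\sqrt{3s/\delta}$, and so $J\ge\delta^5E/(a\sqrt s)$. The ratio $E/\sqrt s$ depends only on $\delta$, so the choice of $a$ makes $E/(a\sqrt s)$ any sufficiently large number. This proves part (a).

\subsection{Equality constraints}

For part (b), keep $A$ and the core trajectory. Add one row instead of two, and put
\[
u=(Az^*,1),\qquad r^k=\big(\bar r+p^k,\ \delta s+\psi_k-\ip{z^*}{\lambda^k}\big),\qquad v^l=u-(Az^l,0).
\]
Since $\ip{z^*}{\gamma^j}=s/4$ for every $j$,
\[
\ip{v^l}{r^k}=s/4+\delta s+\psi_k-\ip{z^l}{c^k}=s/4+O(\sqrt\delta\,s).
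\]
In particular $\ip{v^l}{r^l-r^k}=G_{kl}>0$ for $k\ne l$. So \eqref{fuel} holds again with $t_l=\ip{v^l}{r^l}$ and $h^l=v^l/t_l$.

Add the fuel groups as before, and one more with common column $(0,1)/(2\delta s)$. Since $\ip{z^*}{\lambda^k}=O(1/\sqrt a)$, this column has inner product $1/2+O(\delta)$ with each $r^k$. Lemma~\ref{follows} holds with the same proof. Now $\ip{r^k}{\Phi z}$ is constant on the feasible set, and the added row determines the mass of group $k$.

The vector $z^*$, with mass $2\delta s$ spread evenly on the extra group, is feasible. So \eqref{trap} holds as well. Feasible vectors are constant on groups, so the groups again have $\ell_1$-norm at most $s/250$ for $k>M$. Multiplied by $\sqrt s/2$, the equation in row R6 has right side $s/4$ and fuel coefficients at most $2$ in magnitude. Hence $\ip{\xi^J}{x^k_B}\ge s/5$ for $k>M$.

Finally, multiply row R6 of $\Phi$ and of $u$ by $\sqrt\delta$. This does not change the feasible set. It gives the fuel columns the bounds used in Lemma~\ref{isrip}, so that lemma applies. Let $x$ equal $X^1$ outside $S$ and an arbitrarily large number on $S$, and change $u$ in rows R1 to match. Those rows involve only $S$, so the run outside $S$ is unaffected. Since $z^1=o(1)$ and $n'$ is large, we have $\|x-x_{[s]}\|_2\le1$ and $E=(1/4+O(\sqrt\delta))\sqrt s$. Thus \eqref{final} holds again, and choosing $a=1/(5t)$ proves part (b). \qed

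\medskip
The matrices just built have many rows. To make them underdetermined, take a direct sum with a very wide Gaussian matrix and pad $x$ and $u$ with zeros. The iterates vanish on the new coordinates, and one can arrange $m\le C_\delta s\log(d/s)$. The dimensions and the number of steps are very large, and we have not tried to reduce them.

\begin{thebibliography}{99}
\bibitem{ABH} A.~Y. Aravkin, J.~V. Burke, and D.~He. IRLS for sparse recovery revisited: Examples of failure and a remedy. arXiv:1910.07095, 2019.
\bibitem{AFP} M.~Artina, M.~Fornasier, and S.~Peter. Damping noise-folding and enhanced support recovery in compressed sensing. arXiv:1307.5725, 2013.
\bibitem{BRT} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732, 2009.
\bibitem{Can} E.~J. Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{C. R. Math. Acad. Sci. Paris}, 346:589--592, 2008.
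\bibitem{CRT} E.~J. Cand\`es, J.~Romberg, and T.~Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59:1207--1223, 2006.
\bibitem{CWB} E.~J. Cand\`es, M.~B. Wakin, and S.~P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.}, 14:877--905, 2008.
\bibitem{Fou} S.~Foucart. The sparsity of LASSO-type minimizers. arXiv:2209.04986, 2022.
\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{FTZ} S.~Foucart, E.~Tadmor, and M.~Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, 2020.
\bibitem{GN} R.~Gribonval and M.~Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. \emph{Appl. Comput. Harmon. Anal.}, 22:335--355, 2007.
\bibitem{KXAH} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr, and B.~Hassibi. Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.
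\bibitem{Nee} D.~Needell. Noisy signal recovery via iterative reweighted L1-minimization. In \emph{Proc. 43rd Asilomar Conf. on Signals, Systems and Computers}, 2009. arXiv:0904.3780.
\bibitem{Tib} R.~J. Tibshirani. The lasso problem and uniqueness. \emph{Electron. J. Stat.}, 7:1456--1490, 2013.
\bibitem{Woj} P.~Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10:1--13, 2010.
\bibitem{ZZ} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27:576--593, 2012.
\bibitem{Zh} T.~Zhang. Analysis of multi-stage convex relaxation for sparse regularization. \emph{J. Mach. Learn. Res.}, 11:1081--1107, 2010.
\bibitem{ZHT} H.~Zou, T.~Hastie, and R.~Tibshirani. On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.}, 35:2173--2192, 2007.
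\end{thebibliography}
\end{document}
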